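# Subadditive Duals of Nearly Least Degree Can Require Doubly Exponential Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long an optimal solution to the subadditive dual of an integer program must be when its degree, the nesting depth of its round-ups, is close to the least possible. Solutions are Chvátal functions, written as expressions without sharing of subexpressions.

For each $r\ge1$ and odd $T\ge3$ we give a program with $4r+3$ integer variables, $O(r^2)$ inequalities and data polynomially bounded in $r$ and $T$, such that: (1) The least degree of an optimal dual solution is $T$; (2) Every optimal solution of degree less than $T+r$ contains at least $2^{(T-1)/(2r+4)-r}$ round-ups; (3) Some optimal solution of degree at most $T+r$ contains fewer than $(2T+1)^{r+1}$ round-ups.

Already with seven variables, every solution of least degree has length doubly exponential in the size of the program, and one more level of nesting saves an exponential. The same holds for tree-like cutting-plane proofs.

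**Key Words**

1. Integer programming
2. Subadditive duality
3. Chvátal functions
4. Cutting-plane proofs

---

This paper concerns the pure integer program

$$\min\ c\xi\quad\text{subject to } A\xi=b,\ \ \xi\ge0,\ \ \xi\text{ integer},\tag{1.1}$$

where $A=[a^j]$ (cols.), and its subadditive dual

$$\max\ F(b)\quad\text{subject to } F(a^j)\le c_j\text{ for all }j,\ \ F\text{ Chvátal}.\tag{1.2}$$

Blair and Jeroslow [3, Theorem 6.7] showed that an optimal solution to (1.2) can require exponential space. They proved that its *degree*, the nesting depth of its round-ups, can be exponential, and that degree is a lower bound on length. In their example, Bondy's triangle [5], this estimate loses little, since a single chain of round-ups solves the dual.

An expression is a tree, however, and a tree of exponential depth has room for doubly exponentially many nodes. Can an integer program force a solution of least degree to use that room? We show that it can, and that allowing some extra degree need not help.

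**Theorem 1.1:** Let $r\ge1$, and let $T\ge3$ be odd. There is an integer program with $4r+3$ bounded variables and $O(r^2)$ inequalities, whose data are integers bounded by a polynomial in $r$ and $T$, with the following properties. When it is put in the form (1.1) by translating the variables and adding slacks:

(i) The least degree of an optimal solution to (1.2) is $T$.

(ii) Every expression of degree less than $T+r$ for an optimal solution contains at least $2^{(T-1)/(2r+4)-r}$ round-ups.

(iii) Some optimal solution has an expression of degree at most $T+r$ with fewer than $(2T+1)^{r+1}$ round-ups.

Let $N$ be the binary size of the program. For $r=1$ we have $N=O(\log T)$. The shortest solution of degree $T$ then has length $2^{2^{\Omega(N)}}$, while degree $T+1$ permits $O(T^2)$ round-ups. For $T=2^r+1$, the bound in (ii) is $2^{2^{N^{\Omega(1)}}}$. It persists through $N^{\Omega(1)}$ extra levels of nesting, and at the next level the length drops to $2^{N^{O(1)}}$.

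Trade-offs of this kind, in which restricting one resource drives another beyond its usual worst case, are called supercritical. Razborov [13] found a doubly exponential one for tree-like resolution of restricted width; see also [1]. For cutting planes, supercritical trade-offs between size and depth are given in [8], [11] and [12]. Those results allow sharing and tolerate a much larger increase in depth than ours, but their size bounds are at most singly exponential. This is unavoidable in zero-one variables, where the Chvátal rank is polynomial [10]. To our knowledge, Theorem 1.1 is the first doubly exponential lower bound on the length of cutting-plane proofs under a restriction on depth alone.

Our construction borrows two devices. One is the triangle of [5], whose apex descends half a unit per round. The other is the cube with truncated vertices of Chvátal, Cook and Hartmann [6], whose center is protected by neighboring half-integral points (see also [4]). The new ingredient is a family of inequalities of alternating parity. It lets a proof avoid the delay at the center of the cube, but only by branching again and again.

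Section 2 gives background and Section 3 defines the programs. Parts (i) and (iii) are proved in Section 4, and part (ii) in Section 5.

## 2. Background

Chvátal functions [2] are built from rational linear forms by sums, non-negative rational multiples and the round-up $\lceil\cdot\rceil$. We work with their expressions, and count every occurrence of a round-up.

After multiplying out scalars, an expression $F$ is a linear form plus a non-negative combination of its outermost round-ups, which we call its *parts*. The *premises* of a round-up $H=\lceil F\rceil$ are the parts of $F$. Identical subexpressions in different places count as different premises.

Let $P=\{x\in R^n\mid x\ge x^0,\ Gx\ge h\}$ be a polytope with integer data that contains an integer point. Put

$$\xi(x)=(x-x^0,\ Gx-h),\qquad A=[G,-I],\qquad b=h-Gx^0.$$

Then $\xi$ maps $R^n$ onto $\{\xi\mid A\xi=b\}$, and maps $P$ onto the non-negative solutions.

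Our objective will be to maximize one coordinate $y$ of $x$. Thus $c\xi(x)=y^0-y$, where $y^0$ is the corresponding entry of $x^0$. The integer maximum of $y$ will be $0$, so (1.1) will have value $y^0$.

To an expression $F$ we attach the affine function

$$\varphi_F(x)=\sum_jF(a^j)\,\xi_j(x)-F(b).$$

A round-up $H$ *removes* a point $x\in P$ if $\varphi_H(x)<0$. An affine function is *integral* if its coefficients and its constant term are integers.

**Lemma 2.1:** Let $H$ be a round-up.

(a) $\varphi_H$ is integral, and each $x\in P$ with $\varphi_H(x)\le-1$ is removed by a premise of $H$.

(b) $H$ removes no integer point.

(c) If the integer maximum of $y$ is $0$ and $F$ is optimal in (1.2), then each $x\in P$ with $y>0$ is removed by a part of $F$.

**Proof:** The map $F\mapsto\varphi_F$ respects sums and multiples, and sends linear forms to zero. So if $\varphi_F(x)<0$ at some $x\in P$, a part of $F$ removes $x$.

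If $H=\lceil F\rceil$, then $\varphi_H$ is integral, and $\varphi_H>\varphi_F-1$ on $P$ because $\xi\ge0$ there. This gives (a), and (b) follows by induction on the degree. In (c) we have $F(a^j)\le c_j$ and $F(b)=y^0$, so $\varphi_F\le-y$ on $P$.

Q.E.D.

For the converse direction, write an integral affine function as $f=\sum_jf_j\xi_j-f_0$, with $f_j=0$ on the slack variables. We say that $H$ *certifies* $f\ge0$ if $H(a^j)\le f_j$ for all $j$ and $H(b)\ge f_0$. In that case $\varphi_H\le f$ on $P$, so $f\ge0$ holds at all integer points of $P$. If the integer maximum of $y$ is $0$, a round-up that certifies $y\le0$ is optimal in (1.2).

**Lemma 2.2:** Let $H_i$ certify $f^i\ge0$ for $i=1,\dots,l$. Suppose that $f$ is integral, and that $f>-1$ at each point of $P$ where all $f^i\ge0$. Then $f\ge0$ is certified by a round-up whose premises are among the $H_i$, each used at most once.

**Proof:** By linear programming duality,

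$$f=\sum_i\pi_if^i+\sum_j\beta_j\xi_j-\theta,\qquad \pi,\beta\ge0,\quad\theta<1.$$

An affine function of $\xi$ that vanishes on $\{A\xi=b\}$ has the form $\lambda(A\xi-b)$. Hence there is a rational $\lambda$ with

$$\lambda a^j=f_j-\sum_i\pi_if^i_j-\beta_j,\qquad \lambda b=f_0-\sum_i\pi_if^i_0-\theta.$$

The expression $F=\lambda+\sum_i\pi_iH_i$ has $F(a^j)\le f_j$ and $F(b)>f_0-1$. Take $H=\lceil F\rceil$.

Q.E.D.

A basic dual solution uses at most $n$ premises, and has size polynomial in the sizes of $P$, $f$ and the $f^i$.

The two lemmas are a form of the correspondence in [3, Propositions 6.1, 6.2] between Chvátal functions and tree-like cutting-plane proofs. Degree corresponds to the largest number of roundings on a branch. Theorem 1.1 may therefore be read as a statement about such proofs of $y\le0$.

## 3. A Family of Integer Programs

We begin with functions of two variables $v\in[0,1]$ and $w\in R$. For integers $j$ put

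$$\alpha_j=2\lfloor j/2\rfloor+1,\qquad s_j(v)=(1-v)\alpha_j+v\alpha_{j+1}.$$

Define affine functions $\ell_j$, and their maximum $\mu$, by

$$\ell_0=0,\qquad \ell_{j+1}(v,w)-\ell_j(v,w)=2w-s_j(v),\qquad \mu(v,w)=\max_j\ell_j(v,w).\tag{3.1}$$

For $v\in\{0,\frac12,1\}$ and integer $W$, put

$$\sigma_v(W)=\mu\big(v,\tfrac{W+1}2\big)-\mu\big(v,\tfrac W2\big).$$

**Lemma 3.1:**

(a) In $\ell_j$, the coefficient of $w$ is $2j$, that of $v$ is an even integer, and the constant term is an integer congruent to $j$ modulo 2.

(b) $\ell_{j-1}+\ell_{j+1}=2\ell_j-2(1-|v-p|)$, where $p\in\{0,1\}$ and $p\equiv j\pmod 2$.

(c) $\ell_j(v,w)=\mu(v,w)$ if and only if $s_{j-1}(v)\le2w\le s_j(v)$. If $|w|\le d$, with $d$ an integer, this holds for some $|j|\le2d+1$. Also $\mu(0,0)=\mu(\frac12,0)=0$.

(d) $\mu$ is an integer at half-integral points, and $\sigma_{1/2}(W)=W$. For $v\in\{0,1\}$, the difference $\sigma_v(W)-\sigma_v(W-1)$ is $2$ for odd $W$ and $0$ for even $W$.

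(e) If $j$ is an integer with $\sigma_v(W-1)\le j\le\sigma_v(W)$, then $\ell_j=\mu$ at $(v,W/2)$.

**Proof:** The $\alpha_j$ are odd, which gives (a). The difference $\alpha_j-\alpha_{j-1}$ is $2$ for even $j$ and $0$ for odd $j$. So $s_j-s_{j-1}$ is $2(1-v)$ or $2v$ respectively, which gives (b).

Thus $s_j(v)$ is non-decreasing in $j$, and $j\le s_j(v)\le j+2$. Part (c) now follows from (3.1).

By (c), $\mu$ has slope $j$ as a function of $W=2w$ on the interval $[s_{j-1}(v),s_j(v)]$. For $v=\frac12$ this interval is $[j,j+1]$. For $v\in\{0,1\}$ these intervals are alternately single points and intervals of length two with odd endpoints. Together with (a), this gives (d).

Finally, the indices $j$ that attain $\mu$ at a given point are consecutive. At $(v,W/2)$ they include $\sigma_v(W-1)$ and $\sigma_v(W)$. This gives (e).

Q.E.D.

Fix $r$ and $T$ as in Theorem 1.1, and put $d=r+1$. The variables are $y$, the pairs $v_i,w_i$ for $1\le i\le d$, and $z_{m,i}$ for $m\in\{0,T\}$ and $1\le i<d$. There are $4r+3$ of them. We set $z_{m,0}=z_{m,d}=0$.

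The polytope $P$ is given by the bounds

$$0\le v_i\le1,\qquad|w_i|\le d,\qquad|z_{m,i}|\le R,\qquad y\ge-Y,\tag{3.2}$$

and by the inequalities

$$4r(2y-T+m)+4rd\,\big(\ell_j(v_i,w_i)-2m|v_i-p|\big)\le z_{m,i}-z_{m,i-1}+2r\tag{3.3}$$

for $m\in\{0,T\}$, $1\le i\le d$, $|j|\le2d+1$ and $p\in\{0,1\}$. Here $|v_i-p|$ stands for $v_i$ or $1-v_i$. The variables $z$ serve only to keep the number of inequalities small.

To fix $R$ and $Y$, define for each half-integral $(v,w)$ within the bounds the integers

$$\kappa_{m,i}=\mu(v_i,w_i)-2m\min\{v_i,1-v_i\},\qquad\kappa_m=\sum_i\kappa_{m,i},\qquad z^*_{m,i}=4r\sum_{i'\le i}(d\kappa_{m,i'}-\kappa_m).$$

Note that $z^*_{m,0}=z^*_{m,d}=0$. Choose the integer $R$ so that $\|z^*(v,w)\|_\infty+r\le R$ for all such $(v,w)$. Then choose the integer $Y$ so large that, throughout the bounds on $v,w,z$, we have $2Y\ge\sum_i\mu(v_i,w_i)$ and (3.3) holds at $y=-Y$. Both $R$ and $Y$ can be taken polynomial in $r$ and $T$.

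Our program maximizes $y$ over the integer points of $P$. For $\gamma\in Z^d$ and $p\in\{0,1\}^d$ write

$$L_\gamma=2y+\sum_i\ell_{\gamma_i}(v_i,w_i),\qquad\delta_p=\sum_i|v_i-p_i|.$$

For $0\le q\le r$, a *site of order $q$* is a triple $S=(v,w,z)$, with $2v$, $2w$ and $z$ integer and $0\le v\le1$, such that

$$\text{at most $q$ of the $v_i$ are integers},\qquad\|w\|_\infty\le q+1,\qquad\|z-z^*(v,w)\|_\infty\le q.$$

A site of order $q<r$ is also a site of order $q+1$. Every site has some $v_i=\frac12$.

For an integer $\tau$, called the *height*, let $S(\tau)$ be the point obtained from $S$ by setting

$$2y=\tau-\sum_i\mu(v_i,w_i).$$

This point is half-integral, so $2\varphi_H(S(\tau))$ is an integer for every round-up $H$.

**Lemma 3.2:**

(a) For all $\gamma\in Z^d$, $p\in\{0,1\}^d$ and $0\le m\le T$, every point of $P$ satisfies

$$L_\gamma\le T+m(2\delta_p-1)+\tfrac12.\tag{3.4}$$

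(b) $S(\tau)\in P$ for every site $S$ and $1\le\tau\le T$.

(c) $P$ contains an integer point with $y=0$.

**Proof:** By Lemma 3.1(c), the inequalities (3.3) hold on $P$ for all integers $j$. Adding them over $i$, with $j=\gamma_i$ and $p=p_i$, gives (3.4) for $m\in\{0,T\}$. Convex combinations give the other values of $m$.

Now suppose that a half-integral point within (3.2) satisfies $\|z-z^*\|_\infty\le r$ and

$$2y-T+m+\kappa_m\le0\qquad(m=0,T).\tag{3.5}$$

The left side of (3.3) is then at most $4r(d\kappa_{m,i}-\kappa_m)=z^*_{m,i}-z^*_{m,i-1}$. Hence the point lies in $P$.

At $S(\tau)$ some $v_i$ equals $\frac12$, so the left side of (3.5) is at most $\tau-T$. This proves (b). For (c), take $v=w=0$, $y=0$ and $z=z^*(0,0)$, where $\kappa_m=0$.

Q.E.D.

**Lemma 3.3:**

(a) If a round-up $H$ removes some point, the coefficient of $y$ in $\varphi_H$ is at most $-1$.

(b) For $1\le\tau\le T$, no round-up of degree at most $T-\tau$ removes a point $S(\tau)$.

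**Proof:** By the choice of $Y$, the face $y=-Y$ of $P$ is a box with integer vertices, and every point of $P$ lies above it. By Lemma 2.1(b), $\varphi_H\ge0$ on this face. This gives (a).

We prove (b) by downward induction on $\tau$. For $\tau=T$ there is no round-up of degree zero. If $\tau<T$ and $H$ removes $S(\tau)$, then $\varphi_H(S(\tau))\le-\frac12$. By (a), $\varphi_H(S(\tau+1))\le-1$. So a premise of $H$, which has smaller degree, removes $S(\tau+1)$.

Q.E.D.

## 4. Two Optimal Solutions of the Dual

We use Lemma 2.2 in the following form. Let $E$ be an affine function whose coefficients and constant term are even integers. If $E<2$ at all points of $P$ that satisfy some certified inequalities, then one more round-up certifies $E\le0$.

**Theorem 4.1:** The integer maximum of $y$ on $P$ is $0$, and the least degree of an optimal solution to (1.2) is $T$.

**Proof:** We claim that, for $0\le\tau\le T-1$, the inequality

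$$L_\gamma\le\tau+m(2\delta_p-1)\tag{4.1}$$

is certified in degree at most $T-\tau$, for all $\gamma$, all $p$, and all integers $0\le m\le\tau$ with $\tau+m+\sum_i\gamma_i$ even. By Lemma 3.1(a), the difference of the two sides has even coefficients and an even constant term.

For $\tau=T-1$ the claim follows from (3.4). Assume it for $\tau+1$.

If $m\ge1$, average the inequalities for $\tau+1$ with multipliers $m-1$ and $m+1$. The result is (4.1) with its right side increased by $1$, which suffices.

If $m=0$, choose $p\equiv\gamma\pmod2$. For each $i$, average the inequalities $L_{\gamma+e_i}\le\tau+1$ and $L_{\gamma-e_i}\le\tau+1$. By Lemma 3.1(b),

$$L_\gamma\le\tau+2-|v_i-p_i|.$$

So $L_\gamma<\tau+2$ unless $v=p$. When $v=p$, the inequality $L_\gamma\le\tau+1+(2\delta_p-1)$ gives $L_\gamma\le\tau$. This proves the claim.

The case $\tau=m=0$, $\gamma=0$ is $2y\le0$. With Lemma 3.2(c), this shows that the maximum is $0$ and gives an optimal solution of degree at most $T$.

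Let $S_0$ be the site of order $0$ with $v=(\frac12,\dots,\frac12)$ and $w=0$. The point $S_0(1)$ has $y=\frac12$. By Lemma 2.1(c), every optimal solution has a part that removes it. By Lemma 3.3(b), that part has degree at least $T$.

Q.E.D.

The solution just constructed branches at every level. The next one uses only $\gamma=0$. It pays one extra level for each dimension of the cube after the first.

**Theorem 4.2:** Some optimal solution to (1.2) has degree at most $T+r$ and fewer than $(2T+1)^{r+1}$ round-ups.

**Proof:** For $0\le k\le d$ and $p\in\{0,1\}^d$, put

$$U_{k,p}=2y-2T\sum_{i>k}|v_i-p_i|.$$

Let $n_0=0$ and $n_k=2T(1+n_{k-1})$, so that $n_k<(2T+1)^k$. We prove the following by induction on $k$.

(4.2) For every $p$ and $0\le\tau\le T-1$, the inequality $U_{k,p}\le\tau+\frac12$ follows on $P$ from at most two certified inequalities. Their certificates have degree at most $T-\tau+k-1$, and at most $n_k$ round-ups in all.

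For $k=0$, no certified inequality is needed: (3.4) with $\gamma=0$ and $m=T$ gives $U_{0,p}\le\frac12$.

Let $k\ge1$, and write $U=U_{k,p}$ and $u=v_k$. The induction hypothesis supplies each of

$$U\le\tau+\tfrac12+2Tu,\qquad U\le\tau+\tfrac12+2T(1-u),\tag{4.3}$$

in degree at most $T-\tau+k-2$. We certify a chain of inequalities $K_{T-1},\dots,K_0$, where

$$K_\tau\ \text{ is }\ U\le\tau\ \ (\tau\text{ even}),\qquad K_\tau\ \text{ is }\ U\le\tau-1+2u\ \ (\tau\text{ odd}).$$

Since $T-1$ is even and $U\le2y\le T+\frac12$, one round-up certifies $K_{T-1}$. Now let $\tau<T-1$.

If $\tau$ is odd, we need $U<\tau+1+2u$. This follows from $K_{\tau+1}$ when $u>0$, and from the first inequality of (4.3) when $u=0$.

If $\tau$ is even, we need $U<\tau+2$. This follows from $K_{\tau+1}$ when $u<1$, and from the second inequality of (4.3) when $u=1$.

Each link uses the preceding link once and one inequality of (4.3) once. So $K_\tau$ is certified in degree at most $T-\tau+k-1$, with at most $T(1+n_{k-1})$ round-ups.

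For even $\tau$ this proves (4.2). For odd $\tau$, construct a second chain with $u=1-v_k$, and average the two inequalities $K_\tau$.

When $k=d$, the inequality $K_0$ is $2y\le0$. Its certificate has degree at most $T+d-1=T+r$, and at most $n_d$ round-ups.

Q.E.D.

By the remark after Lemma 2.2, the multipliers in this solution have size polynomial in $r$ and $\log T$. Its written length therefore exceeds its number of round-ups by only a polynomial factor.

## 5. Solutions of Smaller Degree Must Branch

For $0\le q\le r$ and $1\le\tau\le T$, a round-up $H$ has *type* $(q,\tau)$ if its degree is at most $T+r-q-\tau$ and it removes $S(\tau)$ for some site $S$ of order $q$. By Lemma 3.3(b), there is no round-up of type $(r,\tau)$.

A round-up $H$ of type $(q,\tau)$ is *rigid* if none of its premises has type $(q+1,\tau)$. Its premises do satisfy the degree bound for that type. So Lemma 2.1(a) shows that a rigid $H$ satisfies

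$$\varphi_H(S(\tau))\ge-\tfrac12\quad\text{for every site $S$ of order }q+1.\tag{5.1}$$

In particular, $\varphi_H(S(\tau))=-\frac12$ when $S$ has order $q$ and $H$ removes $S(\tau)$. Changing one coordinate of $z$ by $\pm1$ turns $S$ into a site of order $q+1$. Hence, for rigid $H$, the function $\varphi_H$ does not depend on $z$.

A *window of order $q$* is a set $\Omega$ of $3^d$ sites

$$(v,w,z^*(v,w)),\qquad w\in\nu+\{0,\tfrac12,1\}^d,$$

where $v\in\{0,\frac12,1\}^d$ is fixed and has at most $q$ integer coordinates, and $\nu\in Z^d$ satisfies $-q-1\le\nu_i\le q$. These sites have order $q$. The pair $(v,w)$ of any site of order $q$ occurs in some window of order $q$.

Given $H$, $\tau$ and $\Omega$, put

$$\mathcal A=\{S\in\Omega\mid\varphi_H(S(\tau))<0\},\qquad\mathcal B=\{S\in\Omega\mid\varphi_H(S(\tau+1))\le-1\}.$$

Thus $\mathcal A$ records what $H$ removes, and $\mathcal B$ records what its premises must remove one step higher.

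**Lemma 5.1:** Let $H$ be rigid of type $(q,\tau)$, and let $\Omega$ be a window of order $q$ with $\mathcal A\ne\emptyset$.

(a) $\mathcal A\subseteq\mathcal B$. In the coordinates $w$, the set $\mathcal A$ is a product of $d$ sets, each with one or two elements.

(b) If $\mathcal A=\mathcal B$, the parity of $\tau$ is determined by $\Omega$ and $\mathcal A$.

**Proof:** Write $\varphi_H=-ky-\eta w+(\text{an integral affine function of }v)$. By Lemma 3.3(a), $k\ge1$. Put $\rho_i=\eta_i/k$.

For sites with the vector $v$ of the window,

$$-2\varphi_H(S(\tau))=\text{constant}+\sum_i\theta_i(2w_i),\qquad\theta_i(W)=\eta_iW-k\mu(v_i,W/2).$$

Each $\theta_i$ is concave and integer-valued on $Z$, with

$$\theta_i(W+1)-\theta_i(W)=k\big(\rho_i-\sigma_{v_i}(W)\big).\tag{5.2}$$

Fix $S=(v,w,z)\in\mathcal A$. Changing one $w_i$ by $\pm\frac12$, and resetting $z$ to $z^*$, gives a site of order $q+1$. So (5.1) implies that $2w_i$ maximizes $\theta_i$, that is,

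$$\sigma_{v_i}(2w_i-1)\le\rho_i\le\sigma_{v_i}(2w_i).\tag{5.3}$$

Define the *loss* of a site $(v,w',z')$ of $\Omega$ to be $\sum_i(\max\theta_i-\theta_i(2w_i'))$. The value of $-2\varphi_H$ at this site is $1-\text{loss}$ at height $\tau$, and $1+k-\text{loss}$ at height $\tau+1$. Hence $\mathcal A$ consists of the sites of loss zero, and $\mathcal B$ of those of loss less than $k$.

It follows that $\mathcal A\subseteq\mathcal B$, and that $\mathcal A$ is the product of the sets

$$\mathcal A_i=\{t\in\{0,1,2\}\mid2\nu_i+t\text{ maximizes }\theta_i\}.$$

Put $\sigma^-=\sigma_{v_i}(2\nu_i)$ and $\sigma^+=\sigma_{v_i}(2\nu_i+1)$. By Lemma 3.1(d) and (5.3), there are two cases:

- If $v_i=\frac12$, then $\sigma^+=\sigma^-+1$ and $\sigma^--1\le\rho_i\le\sigma^++1$.
- If $v_i\in\{0,1\}$, then $\sigma^+=\sigma^-+2$ and $\sigma^-\le\rho_i\le\sigma^+$.

In both cases $\sigma^-<\sigma^+$, so $|\mathcal A_i|\le2$. This proves (a).

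Now assume $\mathcal A=\mathcal B$. We first show that $\rho$ is an integer vector determined by $\mathcal A$.

Suppose that $\rho_i$ is not an integer. If $\rho_i<\sigma^-$, the maximizer is $t=0$, and by (5.2) the step to $t=1$ loses $k(\sigma^--\rho_i)<k$. The case $\rho_i>\sigma^+$ is symmetric. If $\sigma^-<\rho_i<\sigma^+$, the maximizer is $t=1$, and one of the two steps away from it loses $k\min\{\rho_i-\sigma^-,\sigma^+-\rho_i\}<k$. Each case gives a site in $\mathcal B\setminus\mathcal A$, a contradiction.

So $\rho_i$ is an integer, and it can be read off from $\mathcal A_i$:

| $\rho_i-\sigma^-$ | $-1$ | $0$ | $1$ | $2$ |
|---|---|---|---|---|
| $\mathcal A_i$ when $v_i=\frac12$ | $\{0\}$ | $\{0,1\}$ | $\{1,2\}$ | $\{2\}$ |
| $\mathcal A_i$ when $v_i\in\{0,1\}$ | excluded | $\{0,1\}$ | $\{1\}$ | $\{1,2\}$ |

It remains to show that $\tau+\sum_i\rho_i$ is odd. By (5.3) and Lemma 3.1(e), $L_\rho=\tau$ at $S(\tau)$. By Lemma 3.1(a), we have an identity of affine functions

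$$2\varphi_H+kL_\rho=2\sum_i\beta_iv_i+\beta_0,\qquad\beta_i\in Z,\quad\beta_0\equiv k\sum_i\rho_i\pmod2.\tag{5.4}$$

Consider an index $i$ with $v_i=\frac12$, and put $j=2w_i-1$. Then $\rho_i\in\{j,j+1\}$ by (5.3). The pair $(v_i,w_i)$ is the midpoint of the two pairs

$$\big(0,\ s_j(0)/2\big),\qquad\big(1,\ s_j(1)/2\big).$$

By Lemma 3.1(c), $\ell_j=\ell_{j+1}=\mu$ at both of them.

Replace $(v_i,w_i)$ by either pair, and reset $z$ to $z^*$. This changes $w_i$ by at most $\frac12$ and adds one integer coordinate to $v$, so it gives a site of order $q+1$. At height $\tau$, both new sites still have $L_\rho=\tau$. By (5.4), the values of $2\varphi_H$ there are $-1-\beta_i$ and $-1+\beta_i$. So (5.1) forces $\beta_i=0$.

Thus $2\sum_i\beta_iv_i$ is even at $S(\tau)$. Evaluating (5.4) there gives

$$-1+k\tau\equiv k\sum_i\rho_i\pmod2.$$

Hence $\tau+\sum_i\rho_i$ is odd.

Q.E.D.

Put $D=2d+2=2r+4$. The next lemma shows that, within $D$ levels, an expression must either branch or use up one of its $r$ orders.

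**Lemma 5.2:** Let $H$ have type $(q,\tau)$, with $\tau+D\le T$. Then for some $\tau'$ with $\tau\le\tau'\le\tau+D$, one of the following holds:

(a) $H$ properly contains a round-up of type $(q+1,\tau')$.

(b) $H$ contains two disjoint round-ups of type $(q,\tau')$.

**Proof:** Suppose that neither holds. Then $H_0=H$ is rigid, so $\varphi_{H}$ does not depend on $z$. Hence there is a window $\Omega$ of order $q$ in which $H_0$ removes a site at height $\tau$. We keep $\Omega$ fixed.

We construct rigid round-ups $H_0,\dots,H_D$, each a premise of the one before. The round-up $H_t$ will have type $(q,\tau+t)$, and its sets $\mathcal A^t,\mathcal B^t$, taken at height $\tau+t$, will be non-empty.

Suppose that $H_t$ is given and $t<D$. For each $S\in\mathcal B^t$, the point $S(\tau+t+1)$ lies in $P$. By Lemma 2.1(a), it is removed by a premise of $H_t$, and any such premise has type $(q,\tau+t+1)$. Since (b) fails, a single premise $H_{t+1}$ removes all these points. Since (a) fails, $H_{t+1}$ is rigid. We obtain

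$$\mathcal A^0\subseteq\mathcal B^0\subseteq\mathcal A^1\subseteq\mathcal B^1\subseteq\dots\subseteq\mathcal A^D.$$

If $\mathcal A^t=\mathcal A^{t+2}$, then $\mathcal A^t=\mathcal B^t=\mathcal A^{t+1}=\mathcal B^{t+1}$. Lemma 5.1(b) would then give $\tau+t$ and $\tau+t+1$ the same parity.

So the chain $\mathcal A^0\subset\mathcal A^2\subset\dots\subset\mathcal A^{2d+2}$ increases strictly $d+1$ times. This is impossible, because by Lemma 5.1(a) the sizes of these sets all lie in $\{1,2,4,\dots,2^d\}$.

Q.E.D.

**Theorem 5.3:** Every expression of degree less than $T+r$ for an optimal solution to (1.2) contains at least $2^{(T-1)/D-r}$ round-ups.

**Proof:** We show, by induction on the length of $H$, that a round-up $H$ of type $(q,\tau)$ contains at least $2^{e(q,\tau)}$ round-ups, itself included, where

$$e(q,\tau)=\frac{T-\tau}D-(r-q).$$

Recall that $q<r$. If $T-\tau<D$, then $e(q,\tau)<0$ and there is nothing to prove. Otherwise apply Lemma 5.2. In case (a), we have $e(q+1,\tau')\ge e(q,\tau)$. In case (b), we have two disjoint round-ups, and $e(q,\tau')\ge e(q,\tau)-1$. In both cases the induction hypothesis gives the bound.

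Now let $F$ be optimal, of degree at most $T+r-1$. By Lemma 2.1(c), some part of $F$ removes the point $S_0(1)$ used in the proof of Theorem 4.1. This part has type $(0,1)$, and $e(0,1)=(T-1)/D-r$.

Q.E.D.

Theorems 4.1, 4.2 and 5.3 together prove Theorem 1.1.

**Corollary 5.4:** Theorem 5.3 remains true for Gomory functions, that is, when maxima are allowed in the expression and are not counted in its degree.

**Proof:** As in [3, Corollary 2.5], replace each maximum by an argument that attains it at $b$. All operations are monotone, so no value $F(a^j)$ increases, while $F(b)$ is unchanged. The result is an optimal Chvátal expression, with no greater degree and no more round-ups.

Q.E.D.

Two exponentials are the most that can be forced. Consider a polytope in $n$ variables whose constraint matrix has integer entries bounded by $\Delta$. Its Chvátal rank is at most $(n\Delta)^{O(n^2)}$ ([7]; see [9, Theorem 4]), and this bounds the least degree $t$. With at most $n$ premises at each step, some solution of degree $t$ has at most $n+n^2+\dots+n^t$ round-ups. For fixed $r$, the shortest solution of least degree for our programs therefore has $2^{\Theta(T)}$ round-ups.

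Both restrictions in Theorem 5.3 are needed for these programs. Theorem 4.2 shows this for the degree. If subexpressions may be named and reused, the proof of Theorem 4.1 needs only the inequalities (4.1) with $\|\gamma\|_1\le T$, and there are $T^{O(r)}$ of these.

The extra degree that our examples withstand is linear in the dimension. We do not know whether doubly exponential length can still be forced when the degree may exceed its minimum by a constant factor.
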